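# Linear Stochastic Approximation: The Second-Order Limits of Step-Sizes, Averaging and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

With i.i.d. data and a Hurwitz mean, constant step-size linear stochastic approximation (LSA) with iterate averaging has mean squared error (MSE) at most $C/n+C'/n^2$. We determine how small the second term can be when the first must equal its optimal value $\operatorname{tr}\Gamma/n$. We allow every method that evaluates each sample once and combines the residuals with deterministic scalar coefficients. Suppose that estimates are required at times $m$ separated by gaps $\ell_1,\dots,\ell_k$. On every non-degenerate problem, the smallest possible value of $\max_m m^2(\mathrm{MSE}_m-\operatorname{tr}\Gamma/m)$ is of order $h$, where $h=\sum_j\log(1+\ell_j/h)$. The optimal second-order term is therefore $n^{-3/2}$ when the horizon is unknown, and $n^{-2}\log n$ when it is known.

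For averaged LSA with a known horizon, we find the optimum over all step-sizes and weights, including its constant. It is of order $n^{-5/3}$, and it is attained by step-sizes whose reciprocals trace a cycloid.

## 1 Introduction

Given i.i.d. pairs $(b_t,A_t)\in\mathbb R^d\times\mathbb R^{d\times d}$, LSA estimates the solution $\theta_*$ of $\mathbf E[A_t]\theta=\mathbf E[b_t]$ by iterating

$$\theta_t=\theta_{t-1}+\alpha_t(b_t-A_t\theta_{t-1}).\tag{1}$$

Stochastic gradient descent (SGD) for least squares and temporal difference (TD) learning both have this form.

Lakshminarayanan and Szepesvári [1] proved that a small constant step-size, followed by Polyak–Ruppert (PR) averaging, gives MSE at most $C/n+C'/n^2$. When $A_t$ is random, the leading term generally exceeds the optimal value $\operatorname{tr}\Gamma/n$ of Ruppert [2] and Polyak and Juditsky [3]; see [4]. Smaller step-sizes remove this excess but enlarge the second term.

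**Motivation and Contribution:** Can the bound of [1] hold with the optimal leading constant? If not, how close can one come by changing the step-sizes, changing the average, or adding memory? The best remainder we know of for averaged LSA is $n^{-3/4}$ in root mean square [5], which corresponds to a second-order MSE term $n^{-3/2}$. We answer these questions as follows.

- **All linear methods** (Section 4). We find the optimal order of the second term for every set of reporting times. The lower bound allows unlimited memory and coefficients tuned to the problem. It rules out $\operatorname{tr}\Gamma/n+O(n^{-2})$.
- **Unknown and known horizons** (Section 4). Without the horizon, no linear method improves on the order $n^{-3/2}$ of PR averaging. With the horizon, a method using $O(d)$ memory attains the optimal order $n^{-2}\log n$.
- **Optimal step-sizes** (Section 5). For weighted averages of (1), the optimum is an explicit constant times $n^{-5/3}$. The optimal step-sizes first decrease and then increase. Constant and diminishing step-sizes cannot beat $n^{-3/2}$.

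## 2 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $\Gamma\succeq0$, put $\langle X,Y\rangle_\Gamma=\operatorname{tr}(X\Gamma Y^\top)$ and $\|X\|_\Gamma^2=\langle X,X\rangle_\Gamma$. As in [1], *Hurwitz* means that all eigenvalues have positive real parts. The positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the data distribution and the initial covariance.

**Definition 1.** A *reporting set* is a set of positive integers $\mathcal T=\{m_1<\dots<m_k=n\}$. Its gaps are $\ell_j=m_j-m_{j-1}$, where $m_0=0$. We let $h(\mathcal T)$ be the unique positive solution of

$$h=\Psi(h),\qquad \Psi(h)=\sum_{j=1}^k\log(1+\ell_j/h).$$

Since $\Psi(h)\ge\log(1+n/h)$ and $\Psi(h)\ge k/(1+h)$, the solution satisfies

$$\log n\le2h,\qquad k\le h(1+h),\qquad h>1/2.\tag{2}$$

**Example 1.**

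| Reporting times | Order of $h(\mathcal T)$ |
|---|---|
| $n$ only | $\log n$ |
| $1,2,4,\dots,n$ | $\log^2n$ |
| $n-w,\dots,n$ | $\log n+\sqrt w$ |
| $k$ equally spaced times | $k\log(1+\sqrt n/k)$ |
| $1,2,\dots,n$ | $\sqrt n$ |

## 3 Problem Setup

A *linear method* observes the residuals $g_t=b_t-A_t\theta_{t-1}$ and forms

$$\theta_t=\theta_0+\sum_{s=1}^ta_{t,s}g_s,\qquad \hat\theta_m=\theta_0+\sum_{s=1}^m\hat a_{m,s}g_s.\tag{3}$$

Here $\theta_t$ is the next query point and $\hat\theta_m$ is the estimate reported at time $m$. The coefficients are arbitrary deterministic real numbers, which may depend on the data distribution and on $\mathcal T$. This covers all deterministic step-size schedules and averaging weights, as well as momentum, mini-batches and scheduled restarts.

**Assumption 1.**

1. The pairs $(b_t,A_t)$ are i.i.d. with law $P$ and finite second moments, and $A=\mathbf EA_t$ is Hurwitz.
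2. The initial error $e_0=\theta_0-\theta_*$ is independent of the data, with mean zero and covariance $V_0\succ0$.

Averaging over $e_0$ prevents a method from succeeding just because it starts at the solution. Write

$$M_t=A_t-A,\qquad\zeta_t=b_t-A_t\theta_*,\qquad\Sigma=\mathbf E\zeta_t\zeta_t^\top,\qquad\Gamma=A^{-1}\Sigma A^{-\top}.$$

The lower bounds also use a non-degeneracy condition.

**Assumption 2.** We have $\Sigma\succ0$ and $\mathbf E(u^\top M_tv)^2>0$ for all nonzero $u,v$. The matrix $A$ is not a multiple of $I$.

For example, both assumptions on $P$ hold for least squares if the design has a density, finite fourth moments and a non-scalar second-moment matrix, and the noise is independent with positive finite variance.

**Performance Metric:** Adapting the terminology of Hodges and Lehmann [6], we define the *deficiency*

$$\Delta_m=m^2\,\mathbf E\|\hat\theta_m-\theta_*\|^2-m\operatorname{tr}\Gamma.$$

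Thus the MSE equals $\operatorname{tr}\Gamma/m+\Delta_m/m^2$. When $\Delta_m=o(m)$, the ratio $\Delta_m/\operatorname{tr}\Gamma$ is approximately the number of samples lost. We also use the mean-square remainder

$$R_m=\mathbf E\Big\|m(\hat\theta_m-\theta_*)-A^{-1}\sum_{t=1}^m\zeta_t\Big\|^2.$$

## 4 Main Results and Discussion

All proofs are in Appendix B. The first lemma shows that the two metrics agree to leading order.

**Lemma 1.** Under Assumption 1, every linear method satisfies $|\Delta_m-R_m|\le C\sqrt{R_m}$. In particular, $\Delta_m\ge R_m/2-C$.

The upper bound uses Bather's recursion [7], with a gain adapted to the reporting set. Let $\nu(t)$ be the first reporting time at or after $t$. For $1\le t\le n$, set

$$\begin{gathered}z_t=\sum_{s=1}^tg_s,\qquad\hat\theta_t=\frac1t\sum_{s=0}^{t-1}\theta_s,\qquad\theta_t=\hat\theta_t+\frac{\lambda}{\rho_t}z_t,\\ \rho_t=\min\{t,\ \bar\rho+h(\mathcal T)+\nu(t)-t\}.\end{gathered}\tag{4}$$

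This is a linear method. Apart from evaluating the residual, it needs $O(d)$ memory and $O(d)$ operations per step.

**Theorem 1.** Under Assumption 1, there are $\lambda,\bar\rho$, depending only on $P$, such that for every reporting set, method (4) satisfies

$$\max_{m\in\mathcal T}\Delta_m\le C\,h(\mathcal T).$$

**Theorem 2 (Lower Bound).** Under Assumptions 1 and 2, for every reporting set and every linear method,

$$\max_{m\in\mathcal T}\Delta_m\ge c\,h(\mathcal T)-C.$$

**Corollary 1.** Under Assumptions 1 and 2, every linear method that runs indefinitely satisfies

$$\#\{m\ge1:\Delta_m\le r\}\le Cr^2\qquad\text{for all }r\ge1.$$

Hence, for large $n$, it has $\Delta_m\ge c\sqrt n$ at 99% of the times $m\le n$. Conversely, (1) with $\alpha_t=t^{-1/2}$ and $\hat\theta_m=m^{-1}\sum_{t<m}\theta_t$ has $\Delta_m\le C\sqrt m$ for every $m$.

**Why reporting has a cost:** Scalar coefficients cannot apply $A^{-1}$ directly. The proof shows that an accurate method must instead move its query points so as to cancel the accumulated noise before each report. Cancelling the noise of sample $s$ by time $m$ takes a total squared displacement of order $1/(m-s)$. Randomness in $A_t$ turns this displacement into additional error, which remains in later reports. Leaving the last $h$ samples uncancelled costs $h$. Balancing these costs gives Definition 1.

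**Role of the assumptions:** Theorem 2 holds on each admissible problem, even if the method knows $P$. Some non-degeneracy is necessary. If $A_t=A$, a small constant step-size with averaging has bounded deficiency. If $A=aI$, the last iterate with $\alpha_t=1/(at)$ has deficiency $O(\log m)$ at all large times.

**Fixed initial points:** The vector defining $R_m$ is affine in $e_0$, and $V_0\succ0$. Our upper bounds on $R_m$ therefore apply to every deterministic start, in the form

$$\mathrm{MSE}_m^{1/2}\le\sqrt{\operatorname{tr}\Gamma/m}+C(1+\|\theta_0-\theta_*\|)\sqrt{R_m}/m.$$

## 5 Optimal Step-Sizes for Iterate Averaging

We now fix the horizon $n$ and return to recursion (1). An *averaged LSA* uses arbitrary real step-sizes and reports $\hat\theta_n=\sum_{t=0}^nw_t\theta_t$, where the real weights sum to one. Both may depend on $n$ and $P$.

Let $\Lambda$ solve $A\Lambda+\Lambda A^\top=\Sigma$, and put

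$$D_\tau=\|A^{-1}-\tau I\|_\Gamma^2,\qquad D=\min_{\tau\in\mathbb R}D_\tau,\qquad G=\mathbf E\operatorname{tr}(A^{-1}M_t\Lambda M_t^\top A^{-\top}).$$

Assumption 2 makes $D$ and $G$ positive. For $p>0$, define the cycloid $Y_p$ on $[0,1]$ by

$$Y_p\Big(\frac{\varphi-\sin\varphi}{2\pi}\Big)=p\sin^2(\varphi/2),\qquad0\le\varphi\le2\pi.$$

**Theorem 3.** Let Assumption 1 hold, and fix any $p>0$ and $\tau\in\mathbb R$. Set $u_t=1+n^{2/3}Y_p(t/n)$ and

$$\alpha_t=\frac1{u_t},\qquad w_{t-1}=\frac{1-\tau(u_t-u_{t-1})}{n}\quad(1\le t\le n),\qquad w_n=0.$$

Then

$$\Delta_n=\Big(\pi^2p^2D_\tau+\frac{2G}{p}\Big)n^{1/3}+O(\log n),$$

where the implied constant may also depend on $p$ and $\tau$.

**Theorem 4 (Lower Bound).** Under Assumptions 1 and 2,

$$\lim_{n\to\infty}\ n^{-1/3}\inf_{\alpha,w}\Delta_n=3(\pi^2DG^2)^{1/3}.$$

Theorem 3 attains this limit when $D_\tau=D$ and $p^3=G/(\pi^2D)$.

**Proposition 1.** Under Assumptions 1 and 2, every averaged LSA with $|\alpha_1|\ge\dots\ge|\alpha_n|$ has $\Delta_n\ge c\sqrt n-C$.

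**Tuning:** The choice $p=1$, $\tau=0$ uses uniform weights and no knowledge of $P$. It gives MSE $\operatorname{tr}\Gamma/n+O(n^{-5/3})$ on every problem satisfying Assumption 1. On non-degenerate problems, knowing $P$ improves only the constant.

## 6 Related Work

**Constant step-sizes:** The lower bound in [1] concerns a fixed algorithm on an example with additive noise. Mou et al. [4] identify the extra covariance caused by a constant step-size under multiplicative noise. Durmus et al. [5] obtain an $n^{-3/4}$ remainder for tail averaging with a step-size of order $n^{-1/2}$.

**Second-order terms:** For nonlinear averaged SGD, Gadat and Panloup [8] prove a second-order MSE term $O(n^{-5/4})$. ROOT-SGD [9] and Richardson–Romberg extrapolation [10] attain a root-mean-square remainder $n^{-3/4}$, which [10] describes as the best known. These two methods handle nonlinear problems and evaluate each sample twice, so they lie outside (3). The lower bounds of [11] concern Gaussian approximation for prescribed step-sizes. For linear problems, the comparison is as follows.

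| Method | Horizon | Root-mean-square remainder |
|---|---|---|
| Tail-averaged LSA [5] | known | $O(n^{-3/4})$ |
| Best linear method (Corollary 1) | unknown | $\Theta(n^{-3/4})$ at most times |
| Best averaged LSA (Theorem 4) | known | $\Theta(n^{-5/6})$, exact constant |
| Best linear method (Theorems 1 and 2) | known | $\Theta(\sqrt{\log n}/n)$ |

**Borrowed ideas:** Feeding averages back into the recursion is due to Bather [7]; see also [12]. The growth of the gain in (4) before each report imitates the drift of a Brownian bridge. Lemma 3 below is the radial case of Gordon's minimizing property of Kepler orbits [13], for which we include a proof.

## 7 Conclusion

On non-degenerate problems, no linear method combines the optimal leading term with the $O(n^{-2})$ second term of [1]. The best possible second term is determined by the reporting times through $h(\mathcal T)$. For averaged LSA with a known horizon, it is determined up to a factor $1+o(1)$.

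We have not matched the problem-dependent constants in Theorems 1 and 2. The lower bounds do not cover matrix gains, data-dependent coefficients, or repeated evaluation of a sample.

## References

[1] C. Lakshminarayanan, C. Szepesvári. Linear stochastic approximation: Constant step-size and iterate averaging. arXiv:1709.04073.

[2] D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell, 1988.

[3] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[4] W. Mou, C. J. Li, M. Wainwright, P. Bartlett, M. Jordan. On linear stochastic approximation: Fine-grained Polyak–Ruppert and non-asymptotic concentration. arXiv:2004.04719.

[5] A. Durmus, E. Moulines, A. Naumov, S. Samsonov. Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. arXiv:2207.04475.

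[6] J. Hodges, E. Lehmann. Deficiency. *Ann. Math. Statist.*, 1970.

[7] J. Bather. Stochastic approximation: A generalisation of the Robbins–Monro procedure. *Fourth Prague Symposium on Asymptotic Statistics*, 1989.

[8] S. Gadat, F. Panloup. Optimal non-asymptotic bound of the Ruppert–Polyak averaging without strong convexity. arXiv:1709.03342.

[9] C. J. Li, W. Mou, M. Wainwright, M. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.

[10] M. Sheshukova et al. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. arXiv:2410.05106.

[11] D. Belomestny, A. Naumov, S. Samsonov. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.

[12] R. Schwabe, H. Walk. On a stochastic approximation procedure based on averaging. *Metrika*, 1996.

[13] W. Gordon. A minimizing property of Keplerian orbits. *Amer. J. Math.*, 1977.

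## Appendix A: Preliminaries

### A.1 Linear Algebra

Let $Q\succ0$ solve $A^\top Q+QA=I$. Write $|v|^2=v^\top Qv$, and use $|\cdot|$ also for the induced matrix norm. Since $|(I-\alpha A)v|^2=|v|^2-\alpha\|v\|^2+\alpha^2|Av|^2$, there is $\mu\in(0,1)$ such that

$$|I-\alpha A|\le1-\mu\alpha\qquad(0\le\alpha\le\mu).\tag{5}$$

Consequently $|I-\alpha A|\le1-\mu\alpha+C\alpha^2$ on $[0,1]$.

Put $\mathcal M(X)=\mathbf E[M_tXM_t^\top]$. Under Assumption 2, compactness of the unit sphere gives

$$\mathcal M(X)\succeq c\operatorname{tr}(X)I\qquad(X\succeq0).\tag{6}$$

Under the same assumption, let $\tau_*$ minimize $D_\tau$ and define $f(X)=\langle X,A^{-1}-\tau_*I\rangle_\Gamma/D$. The matrix $A^{-1}-\tau_*I$ is orthogonal to $I$, so

$$f(I)=0,\qquad f(A^{-1})=1,\qquad Df(X)^2\le\|X\|_\Gamma^2.\tag{7}$$

### A.2 Two Scalar Inequalities

**Lemma 2.** Let $\alpha_0,\dots,\alpha_n\in(0,1]$ satisfy $\alpha_{t-1}/\alpha_t=1+O(\alpha_t^{3/2})$. Suppose that, for each $\varepsilon>0$, the number of $t$ with $\alpha_t>\varepsilon$ is bounded uniformly in $n$. Fix $q\ge0$. If nonnegative numbers $a_t$ satisfy $a_0=O(1)$ and

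$$a_t\le(1-\mu\alpha_t+C\alpha_t^2)a_{t-1}+C\alpha_t^{1+q},$$

then $a_t=O(\alpha_t^q)$ uniformly. For $q=0$, the same holds for a recursion run backwards in time.

*Proof.* The ratios $\tilde a_t=a_t/\alpha_t^q$ satisfy $\tilde a_t\le(1-\mu\alpha_t+C\alpha_t^{3/2})\tilde a_{t-1}+C\alpha_t$. Except at boundedly many steps, the factor is at most $1-\mu\alpha_t/2$, and then $\tilde a_t\le\max\{\tilde a_{t-1},2C/\mu\}$. At each remaining step, $\tilde a_t\le C(1+\tilde a_{t-1})$. The backward case is identical. ∎

**Lemma 3.** For $D,G>0$ and $Y\in H_0^1(0,1)$,

$$\int_0^1\Big(DY'^2+\frac G{|Y|}\Big)\ge3(\pi^2DG^2)^{1/3}.$$

*Proof.* We may assume that $Y\ge0$ and that the integral is finite. Let $p=\max Y$. Almost everywhere,

$$DY'^2+G/Y\ge2\sqrt{DG}\,|Y'|\sqrt{1/Y-1/p}+G/p.$$

The function $Y$ goes from $0$ to $p$ and back, and $\int_0^p\sqrt{1/y-1/p}\,dy=\pi\sqrt p/2$. The integral is therefore at least $2\pi\sqrt{DGp}+G/p$. The arithmetic–geometric mean inequality finishes the proof. ∎

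## Appendix B: Proofs

### B.1 Error Decomposition

Put $e_t=\theta_t-\theta_*$, $V_t=\mathbf Ee_te_t^\top$ and $\xi_t=\zeta_t-M_te_{t-1}$. Then $g_t=\xi_t-Ae_{t-1}$, and the $\xi_t$ are square-integrable martingale differences. Induction in (3) gives $\mathbf Ee_t=0$. It follows that

$$\mathbf E\xi_t\xi_t^\top=\Sigma+\mathcal M(V_{t-1}),\qquad\mathbf E\xi_t\zeta_s^\top=\Sigma\,\mathbf 1_{\{t=s\}}.\tag{8}$$

**Proof of Lemma 1.** Fix $m$. Define $H_m,\dots,H_1$, in that order, by

$$A^{-1}H_s+\sum_{t=s+1}^ma_{t-1,s}H_t=m\hat a_{m,s}I.\tag{9}$$

These deterministic matrices are polynomials in $A$. Multiplying (9) by $g_s$ and summing gives

$$m(\hat\theta_m-\theta_0)=\sum_{t\le m}H_t(A^{-1}g_t+e_{t-1}-e_0)=\sum_{t\le m}H_t(A^{-1}\xi_t-e_0).$$

Set $F_t=H_t-I$ and $B=-\sum_{t\le m}F_t$. The vector defining $R_m$ is then

$$Be_0+\sum_{t\le m}F_tA^{-1}\zeta_t-\sum_{t\le m}H_tA^{-1}M_te_{t-1}.$$

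All summands are orthogonal in $L^2$, by the martingale property and $\mathbf Ee_{t-1}=0$. Hence

$$R_m=\operatorname{tr}(BV_0B^\top)+\sum_{t\le m}\|F_t\|_\Gamma^2+\sum_{t\le m}\omega_t,\qquad\omega_t=\mathbf E\|H_tA^{-1}M_te_{t-1}\|^2.\tag{10}$$

The $L^2$ inner product of the same vector with $A^{-1}\sum_t\zeta_t$ is $\sum_t\operatorname{tr}(F_t\Gamma)$. Therefore

$$\Delta_m=R_m-2\operatorname{tr}(B\Gamma).\tag{11}$$

Finally, (10) gives $\|B\|_F^2\le CR_m$. ∎

### B.2 General Linear Methods

**Proof of Theorem 1.** Let $S_t=\sum_{s\le t}\xi_s$. Summing $g_s=\xi_s-Ae_{s-1}$ gives $t(\hat\theta_t-\theta_*)=A^{-1}(S_t-z_t)$. Thus

$$e_t=\frac{A^{-1}(S_t-z_t)}t+\frac\lambda{\rho_t}z_t,\qquad z_{t+1}=\Big(I+\frac It-\frac{\lambda A}{\rho_t}\Big)z_t-\frac{S_t}t+\xi_{t+1}.\tag{12}$$

By (8), there is $\sigma^2$, depending only on $P$, such that $\mathbf E|\xi_{t+1}|^2\le\sigma^2(1+\mathbf E|e_t|^2)$. Take $\lambda=4/\mu$, put $C_1=(2|A^{-1}|+\lambda)^2$, and choose an integer $\bar\rho\ge\max\{\lambda/\mu,\,2\sigma^2C_1\}$.

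We prove by induction that

$$\mathbf E|S_t|^2\le Kt,\qquad\mathbf E|z_t|^2\le K\rho_t.\tag{13}$$

For $t\le\bar\rho$ we have $\rho_t=t$. So (13) holds at these times for some $K\ge2\sigma^2$ independent of $\mathcal T$. Whenever (13) holds, (12) and $\rho_t\le t$ give

$$\mathbf E|e_t|^2\le C_1K/\rho_t.\tag{14}$$

Suppose that (13) holds at a time $t$ with $\bar\rho\le t<n$. Then $\rho_t\ge\bar\rho$, so (14) gives $\mathbf E|\xi_{t+1}|^2\le K$. This proves the bound on $S_{t+1}$. By (5) and Minkowski's inequality,

$$\big(\mathbf E|z_{t+1}-\xi_{t+1}|^2\big)^{1/2}\le(1-3/\rho_t)\sqrt{K\rho_t}+\sqrt{K/t}\le(1-2/\rho_t)\sqrt{K\rho_t}.$$

Orthogonality now gives $\mathbf E|z_{t+1}|^2\le K(\rho_t-2)+K$. Since $\nu$ is nondecreasing, $\rho_{t+1}\ge\rho_t-1$. This completes the induction.

The vector defining $R_m$ equals $-A^{-1}(z_m+\sum_{t\le m}M_te_{t-1})$. By (13) and (14),

$$R_m\le C\Big(1+\rho_m+\sum_{t\le n}\frac1{\rho_t}\Big).$$

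Write $h=h(\mathcal T)$. For $m\in\mathcal T$ we have $\rho_m\le\bar\rho+h$. Moreover,

$$\sum_{t\le n}\frac1{\rho_t}\le1+\log n+\sum_j\sum_{i=1}^{\ell_j}\frac1{h+i}\le1+\log n+h.$$

By (2), $R_m\le Ch$. Lemma 1 finishes the proof. ∎

**Proof of Theorem 2.** Put $r=\max\{1,\max_{m\in\mathcal T}R_m\}$ and $v_t=\mathbf E\|e_{t-1}\|^2$. The matrices $H_t$ depend on the reporting time, but the numbers $v_t$ do not.

*Step 1: a bound on the total displacement.* For every $m\in\mathcal T$, (6) and (10) give

$$\sum_{t\le m}\|F_t\|^2\le Cr,\qquad\sum_{t\le m}\|H_t\|^2v_t\le Cr.\tag{15}$$

We have $1\le2\|F_t\|^2+2\|H_t\|^2$. Multiplying by $\min\{1,v_t\}$ and taking $m=n$ yields

$$\sum_{t\le n}\min\{1,v_t\}\le Cr.\tag{16}$$

*Step 2: a cancellation identity.* Fix $m\in\mathcal T$ and define

$$x_t=f(A^{-1}H_t),\qquad N_t=x_tA-f(H_t)I.$$

By (7), $|x_t-1|\le C\|F_t\|$ and $\|N_t\|\le C\|H_t\|$. Applying $f$ to (9) eliminates the output coefficients:

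$$x_s+\sum_{t=s+1}^ma_{t-1,s}f(H_t)=0.$$

Multiply by $g_s$, sum over $s$, and use (3). This gives

$$\sum_{t\le m}x_t\xi_t=\sum_{t\le m}N_te_{t-1}+\sum_{t\le m}f(H_t)e_0.$$

Let $T_{t,s}=\mathbf Ee_{t-1}\zeta_s^\top$, which vanishes for $t\le s$. Taking the covariance with $\zeta_s$ and using (8), we obtain

$$x_s\Sigma=\sum_{t=s+1}^mN_tT_{t,s}\qquad(s\le m).\tag{17}$$

The coordinates of the vectors $\Sigma^{-1/2}\zeta_s$ are orthonormal in $L^2$. Bessel's inequality therefore gives

$$\sum_s\|T_{t,s}\|_F^2\le\|\Sigma\|v_t.\tag{18}$$

*Step 3: the cost of one report.* Let $\mathcal I=\{m-L+1,\dots,m\}$, where $1\le L\le m$, and put $W=\sum_{t\in\mathcal I}\min\{1,v_t\}$. We claim that

$$\log(L/r)\le C_2(1+W)\tag{19}$$

for a constant $C_2\ge1$.

Call $t\in\mathcal I$ *far* if $v_t>1$, and *near* otherwise. At most $W$ times are far. For $s\in\mathcal I$, rewrite (17) as

$$\Sigma-X_s=\sum_{t>s,\ t\text{ near}}N_tT_{t,s},\qquad X_s=(1-x_s)\Sigma+\sum_{t\text{ far}}N_tT_{t,s}.$$

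By Cauchy–Schwarz, (15) and (18),

$$\sum_{s\in\mathcal I}\|X_s\|_F^2\le Cr+CW\sum_{t\text{ far}}\|N_t\|^2v_t\le C(1+W)r.$$

Let $q$ be the number of $s\in\mathcal I$ with $\|X_s\|_F>\|\Sigma\|_F/2$. Then $q\le C(1+W)r$.

By (15), $\sum_{t=s+1}^m\|N_t\|^2\le C(m-s+r)$. For each of the other $L-q$ indices $s$, Cauchy–Schwarz thus gives

$$\sum_{t\text{ near}}\|T_{t,s}\|_F^2\ge\frac c{m-s+r}.$$

Sum over these indices and apply (18). Since $\sum_{t\text{ near}}v_t\le W$,

$$CW\ge\sum_{j=q}^{L-1}\frac1{j+r}\ge\log\frac{L+r}{q+r}\ge\log\frac L{C(1+W)r}.$$

As $\log(1+W)\le W$, this proves (19).

*Step 4: summing over reports.* Put $K=e^{2C_2}$. Group the gaps of $\mathcal T$ from left to right, closing a group as soon as its total length reaches $Kr$. An unfinished last group contributes at most $K$ to $\Psi(r)$.

Each closed group is an interval of length $L\ge Kr$ ending at a reporting time. By (19), its value of $W$ is at least $1$. The gaps before its last one have total length less than $Kr$. Its contribution to $\Psi(r)$ is therefore at most $K+\log(1+L/r)\le CW$.

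The groups are disjoint, so (16) gives $\Psi(r)\le Cr$. Either $h(\mathcal T)\le r$, or monotonicity of $\Psi$ gives $h(\mathcal T)\le\Psi(r)\le Cr$. In both cases $r\ge c\,h(\mathcal T)$. Lemma 1 finishes the proof. ∎

### B.3 Averaged LSA

For averaged LSA, $a_{t,s}=\alpha_s$ and $\hat a_{n,s}=\alpha_s\sum_{t\ge s}w_t$. Take $m=n$ and define $U_t=n\sum_{j\ge t}w_jI-\sum_{j>t}H_j$. Equation (9) gives

$$H_t=\alpha_tAU_t,\qquad U_{t-1}=(I-\alpha_tA)U_t+nw_{t-1}I,\qquad U_n=nw_nI,\qquad U_0=B.\tag{20}$$

By (8), the covariances satisfy

$$V_t=\mathcal L_t(V_{t-1})+\alpha_t^2\Sigma,\qquad\mathcal L_t(X)=(I-\alpha_tA)X(I-\alpha_tA)^\top+\alpha_t^2\mathcal M(X).\tag{21}$$

**Proof of Theorem 3.** Differentiating the parametrization gives $Y_p'=\pi p\cot(\varphi/2)$ and $Y_p''=-\pi^2p^3/(2Y_p^2)$. Also,

$$Y_p(s)\asymp\min\{s,1-s\}^{2/3},\qquad\int_0^1Y_p'^2=\pi^2p^2,\qquad\int_0^1\frac1{Y_p}=\frac2p.$$

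Write $\delta_t=u_t-u_{t-1}$, with $\delta_0=0$ and $\alpha_0=1$. Since $u_n=u_0$, the weights sum to one. Uniformly in $t$ and $n$,

$$\alpha_t\asymp(1+\min\{t,n-t\})^{-2/3},\qquad\delta_t=O(\alpha_t^{1/2}),\qquad\delta_t-\delta_{t-1}=O(\alpha_t^2).$$

The last two estimates follow from the derivative formulas, except within two steps of an endpoint, where they follow from $u_t=O(1)$. In particular, Lemma 2 applies.

Let $J=A^{-1}-\tau I$ and $Z_t=U_t-u_tA^{-1}(I+\delta_tJ)$. Substitution in (20) gives

$$Z_{t-1}=(I-\alpha_tA)Z_t+(u_t\delta_t-u_{t-1}\delta_{t-1})A^{-1}J.$$

The scalar in the last term equals $\delta_t^2+u_{t-1}(\delta_t-\delta_{t-1})=O(\alpha_t)$, and $Z_n=O(1)$. Lemma 2 gives $Z_t=O(1)$ for all $t$. Hence

$$F_t=\delta_tJ+O(\alpha_t),\qquad B=O(1).$$

Next, $\mathcal L_t(\Lambda)=\Lambda-\alpha_t\Sigma+O(\alpha_t^2)$ and $\alpha_{t-1}-\alpha_t=O(\alpha_t^{5/2})$. By (21),

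$$V_t-\alpha_t\Lambda=\mathcal L_t(V_{t-1}-\alpha_{t-1}\Lambda)+O(\alpha_t^{5/2}).$$

In the norm $X\mapsto\|Q^{1/2}XQ^{1/2}\|$, the map $\mathcal L_t$ has norm at most $1-\mu\alpha_t+C\alpha_t^2$. Lemma 2 yields

$$V_t=\alpha_t\Lambda+O(\alpha_t^{3/2}).\tag{22}$$

Thus $\|F_t\|_\Gamma^2=D_\tau\delta_t^2+O(\alpha_t^{3/2})$ and $\omega_t=G\alpha_t+O(\alpha_t^{3/2})$. The error terms sum to $O(\log n)$.

The functions $Y_p'^2$ and $1/Y_p$ are monotone on each half of $(0,1)$. Comparing sums with integrals gives

$$\sum_t\delta_t^2=\pi^2p^2n^{1/3}+O(1),\qquad\sum_t\alpha_t=\frac2p\,n^{1/3}+O(1).$$

The theorem follows from (10) and (11). ∎

**Proof of Corollary 1.** Apply Theorem 2 to any nonempty finite subset $\mathcal T$ of $\{m:\Delta_m\le r\}$. It gives $h(\mathcal T)\le Cr$, so $|\mathcal T|\le Cr^2$ by (2).

For the converse, take $u_t=1/\alpha_t=\sqrt t$, with $u_0=1$, and put $Z_t=U_t-u_tA^{-1}$. By (20), $Z_{t-1}=(I-\alpha_tA)Z_t+O(\alpha_t)$ and $Z_n=-\sqrt nA^{-1}$. Apply Lemma 2 to the forcing and (5) to the terminal value. This gives

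$$\|Z_t\|\le C+C\sqrt n\,e^{-\mu(n-t)/\sqrt n}.$$

Hence $B=O(1)$, the matrices $F_t=\alpha_tAZ_t$ are uniformly bounded, and $\sum_t\|F_t\|^2=O(\sqrt n)$. The proof of (22) applies to this schedule too, so $\sum_t\omega_t=O(\sqrt n)$. Now use (10) and (11). ∎

The remaining lower bounds need a covariance estimate that tolerates irregular step-sizes of either sign.

**Lemma 4.** Suppose $\Sigma\succ0$. Let $\beta>0$, let $L\le t$ be a positive integer, and suppose $K=\beta L\ge1$. If $|\alpha_j|\ge\beta$ for all but $q\le L/2$ of the indices $t-L<j\le t$, then

$$V_t\succeq\beta\big(\Lambda-C(K^{-1}+K\beta q)I\big).$$

*Proof.* Fix a unit vector $\psi_t$ and define $\psi_{j-1}=(I-\alpha_jA)^\top\psi_j$. By (21),

$$\psi_t^\top V_t\psi_t\ge\chi:=\sum_{j=t-L+1}^t\alpha_j^2\,\psi_j^\top\Sigma\psi_j.$$

We may assume $\chi\le\beta\|\Lambda\|$, since otherwise the claim holds in the direction $\psi_t$. Throughout the window, Cauchy–Schwarz gives

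$$\|\psi_j\|\le1+\|A\|\sum_{i=j+1}^t|\alpha_i|\|\psi_i\|\le1+C\sqrt{L\chi}\le C\sqrt K.$$

At least $L/2$ indices have $|\alpha_j|\ge\beta$. One of them, say $i$, satisfies $\|\psi_i\|^2\le C\chi/(\beta^2L)\le C/K$.

The equation defining $\Lambda$ implies

$$\alpha_j\,\psi_j^\top\Sigma\psi_j\ge\psi_j^\top\Lambda\psi_j-\psi_{j-1}^\top\Lambda\psi_{j-1}.$$

We have $\alpha_j^2\ge\beta\alpha_j$ when $|\alpha_j|\ge\beta$, and $\alpha_j^2\ge\beta\alpha_j-\beta^2$ always. Summing over $i<j\le t$ gives

$$\chi\ge\beta(\psi_t^\top\Lambda\psi_t-C/K)-CK\beta^2q.\qquad∎$$

**Proof of Theorem 4.** Theorem 3 gives the upper bound. By Lemma 1, it suffices to prove the lower bound for $R_n$.

Put $y_t=f(U_t)$. From (7), (20) and the definition of $U_t$,

$$y_t-y_{t-1}=f(F_t),\qquad y_n=0,\qquad y_0=f(B),\qquad\alpha_ty_t=1+f(A^{-1}F_t).\tag{23}$$

For $\varepsilon\in(0,1)$, call $t$ *regular* if $\|F_t\|\le\varepsilon$ and $|\alpha_ty_t-1|\le\varepsilon$. By (10) and (23), at most $CR_n/\varepsilon^2$ times are irregular. At a regular time,

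$$\omega_t\ge(1-\varepsilon)^2\operatorname{tr}\big(A^{-1}\mathcal M(V_{t-1})A^{-\top}\big).\tag{24}$$

Consider any sequence of methods, with $n\to\infty$, along which $n^{-1/3}R_n$ has a finite limit. Passing to a subsequence, we may assume that $n^{-1/3}\sum_t\omega_t$ also converges. Let $Y^{(n)}$ interpolate linearly the values $Y^{(n)}(t/n)=n^{-2/3}y_t$. Then

$$D\int_0^1\big((Y^{(n)})'\big)^2=n^{-1/3}\sum_tDf(F_t)^2\le n^{-1/3}\sum_t\|F_t\|_\Gamma^2.$$

Also $Y^{(n)}(1)=0$ and $|Y^{(n)}(0)|\le Cn^{-2/3}\sqrt{R_n}\to0$. A further subsequence converges, uniformly and weakly in $H^1$, to some $Y\in H_0^1$. By weak lower semicontinuity,

$$\liminf n^{-1/3}\sum_t\|F_t\|_\Gamma^2\ge D\int_0^1Y'^2.\tag{25}$$

Fix $\varepsilon\in(0,1)$, $s\in(0,1)$ and $K\ge1$. Set

$$t=\lceil ns\rceil-1,\qquad\beta=\frac{(1-\varepsilon)n^{-2/3}}{|Y(s)|+\varepsilon},\qquad L=\lceil K/\beta\rceil.$$

Since $L=o(n)$, for large $n$ we have $|y_j|\le n^{2/3}(|Y(s)|+\varepsilon)$ throughout $t-L<j\le t$. Every regular $j$ in this window therefore has $|\alpha_j|\ge\beta$. There are $q=O(n^{1/3})$ exceptions, so $\beta q\to0$. Apply Lemma 4, let $n\to\infty$, and then let $K\to\infty$. This yields

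$$\liminf n^{2/3}\operatorname{tr}\big(A^{-1}\mathcal M(V_{\lceil ns\rceil-1})A^{-\top}\big)\ge\frac{(1-\varepsilon)G}{|Y(s)|+\varepsilon}.$$

The set of $s$ for which $\lceil ns\rceil$ is irregular has measure $O(n^{-2/3})$. Along a further subsequence, almost every $s$ eventually lies outside this set. Fatou's lemma and (24) give

$$\lim n^{-1/3}\sum_t\omega_t=\lim\int_0^1n^{2/3}\omega_{\lceil ns\rceil}\,ds\ge(1-\varepsilon)^3\int_0^1\frac G{|Y|+\varepsilon}.$$

Let $\varepsilon\downarrow0$ and add (25). By (10) and Lemma 3,

$$\lim n^{-1/3}R_n\ge\int_0^1\Big(DY'^2+\frac G{|Y|}\Big)\ge3(\pi^2DG^2)^{1/3}.\qquad∎$$

**Proof of Proposition 1.** Put $r=\max\{1,R_n\}$. We may assume that $n$ is large and $r\le\sqrt n$. With $\varepsilon=1/2$, at most $Cr$ times are irregular, so some $t_0\ge n-Cr$ is regular. By (7), (10) and (23),

$$|y_{t_0}|\le\sqrt{(n-t_0)r/D}\le Cr.$$

Regularity and monotonicity now give $|\alpha_t|\ge\beta:=c/r$ for all $t\le t_0$. Since $\Lambda\succ0$, Lemma 4 with $q=0$ and $K$ sufficiently large gives $V_t\succeq\beta\Lambda/2$ for $Cr\le t\le t_0$. Summing (24) over the regular times yields $r\ge c(n-Cr)/r$. Thus $r\ge c\sqrt n$, and Lemma 1 finishes the proof. ∎
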